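# Perturbed-History Exploration with Agents Who Are Not Fooled

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed-history exploration (PHE) mixes random pseudo-rewards into the history of a bandit and relies on a greedy agent to mistake them for data. We ask whether the mistake is needed. In our model, each round brings a new myopic Bayesian agent, who sees the perturbed averages, knows how they were produced, and pulls the arm with the highest posterior mean. The agents may have different heavy-tailed priors, all unknown to the algorithm. For Gaussian pseudo-rewards at any scale $a\ge1$, we prove that agent $t$ always pulls an arm within $O(1/\sqrt t)$ of the highest perturbed average. The $n$-round regret is then $O(\sqrt n)$, and asymptotic to $\sum_i 2a\Delta_i^{-1}\log n$ in every instance. At $a=1$, this is the Lai–Robbins bound. The threshold is sharp, since the regret is at least $n^{1-a-o(1)}$ for $a<1$. If the agents can also count the entries of the history, the regret can be linear at every scale.

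## 1 Introduction

In a *multi-armed bandit* [Lai and Robbins, 1985], a learner repeatedly pulls one of $K$ *arms* and receives a noisy *reward*. Low regret requires *exploration* of arms that currently look inferior. In many applications, the party that holds the data does not pull the arms. A review platform only displays ratings of restaurants. Each diner then chooses one, and has no reason to explore for the benefit of later diners.

*Perturbed-history exploration* (PHE) of Kveton et al. [2019] seems well suited to this situation. It adds fresh i.i.d. *pseudo-rewards* to the history of each arm, and asks only that the agent be greedy with respect to the resulting averages. However, that agent is credulous. One who knows about the pseudo-rewards should suspect that a high average is noise. It should also reason about which arms its equally suspicious predecessors have avoided. The literature on *incentivized exploration* [Kremer et al., 2014; Mansour et al., 2020; Sellke and Slivkins, 2021] handles such agents by tuning the algorithm to their prior. PHE does not use a prior.

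We ask whether PHE still explores when nobody is fooled. We show that it does, with no loss in the leading term of the regret, provided that the platform displays the averages and hides the numbers of pulls.

The reason is that distrust corrects itself. Suppose that earlier agents follow the ratings only when the lead exceeds $\delta$. The pseudo-rewards still lift every competitive arm over this handicap, until its rating is accurate to well within $\delta$. Later agents deduce this and are satisfied with a smaller lead.

Our contributions are as follows. First, we express the posterior of an agent exactly through a run of the same system in which the displayed ratings are the true means. Second, we use this identity to prove that all agents are nearly greedy, and derive gap-dependent, asymptotically exact, and gap-free regret bounds. To our knowledge, no published mechanism attains the Lai–Robbins constant with exactly best-responding agents without being tuned to their priors. Finally, we show that neither the condition $a\ge1$ nor the hiding of the counts can be dropped.

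## 2 Setting

We write $\bar\Phi$ for the standard normal upper tail, $|x|_\infty$ for the maximum norm of a vector, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The constant $C$ depends only on the perturbation scale $a$, and may change from line to line.

There are $K\ge2$ arms. The $s$-th pull of arm $i$ yields reward $Y_{i,s}$. The entries of this *reward table* are independent, and identically distributed within each arm, with mean $\mu_i\in\mathbb R$. They are 1-sub-Gaussian, that is $\mathbb E e^{u(Y_{i,s}-\mu_i)}\le e^{u^2/2}$ for all $u$. Rewards in $[0,1]$ satisfy this after multiplication by two. Let $\bar Y_{i,s}$ be the average of the first $s$ rewards of arm $i$, and let $\xi_{i,s}=\sqrt s(\bar Y_{i,s}-\mu_i)$.

Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$, and let $\Delta$ be the smallest positive gap. The arm pulled in round $t$ is $I_t$, and $T_{i,t}$ is the number of pulls of arm $i$ in the first $t$ rounds. The regret is $R(n)=\sum_i\Delta_i\,\mathbb E T_{i,n}$.

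As in PHE, the first $K$ rounds pull each arm once. These are the only forced pulls. In round $t>K$, the platform displays *ratings* $X_t\in\mathbb R^K$. A new agent, who observes nothing else, pulls $I_t=\phi_t(X_t)$. We call $\phi_t$ the *rule* of the agent.

Agent $t$ believes that the rewards are normal with unit variance and that their mean vector has prior density $\pi_t$. It knows $t$, the algorithm of the platform, and the earlier rules. Let $\mathbb P_\theta$ be the law of the process when the rewards of arm $i$ are $\mathcal N(\theta_i,1)$, and let $p_t(x\mid\theta)$ be the continuous density of $X_t$ under this law. The rule is any measurable selection
$$
\phi_t(x)\in\arg\max_i\hat\mu_{i,t}(x),\qquad
\hat\mu_{i,t}(x)=\frac{\int\theta_i\,\pi_t(\theta)\,p_t(x\mid\theta)\,d\theta}{\int\pi_t(\theta)\,p_t(x\mid\theta)\,d\theta}.
$$
This defines the rules recursively. Our upper bounds hold for every 1-sub-Gaussian instance, whether or not the beliefs of the agents are correct.

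We assume that the priors are positive and that, for some $\lambda$,
$$
|\log\pi_t(x)-\log\pi_t(y)|\le\lambda(1+|x-y|_\infty)\quad\text{for all }t,x,y. \tag{1}
$$
Products of Laplace, logistic, or Student densities satisfy (1). So does any Gaussian prior mixed with an arbitrarily small Laplace component. The priors may correlate the arms and differ between agents. Since (1) is translation invariant, an agent may prefer one arm a priori by any margin. The platform does not know $\lambda$.

## 3 Displaying a Perturbed History

The platform runs Algorithm 1.

> **Algorithm 1** (PHE with displayed ratings). **Input:** perturbation scale $a$.
>
> 1. Pull each arm once.
> 2. In each round $t>K$, for each arm $i$, let $s=T_{i,t-1}$, draw a fresh $Z_{i,t}\sim\mathcal N(0,1)$, and set $X_{i,t}=\bar Y_{i,s}+\sqrt{a/s}\,Z_{i,t}$.
> 3. Display $X_t$ to agent $t$, and record the chosen arm and its reward.

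For integer $a$, $X_{i,t}/(a+1)$ is the average of $s$ rewards and $as$ standard normal pseudo-rewards. For $a=1$ and rescaled $[0,1]$ rewards, this is the $\mathcal N(0,1/4)$ variant of PHE that Kveton et al. [2019] propose in their conclusions.

We call a rule *$\delta$-greedy* if $x_{\phi(x)}\ge\max_ix_i-\delta$ for **all** $x\in\mathbb R^K$. The credulous agent of PHE is $0$-greedy.

The ratings have two useful properties. The first is that an agent can compute its posterior by simulating the world in which the ratings are true.

**Lemma 1.** *Fix $a>0$, $t>K$, $x\in\mathbb R^K$, and any earlier rules. Write $T_i=T_{i,t-1}$, $\bar Y_i=\bar Y_{i,T_i}$, and*
$$
\xi_i=\sqrt{T_i}(\bar Y_i-x_i),\qquad
\Theta_i=\bar Y_i+\frac{Z_{i,t}}{\sqrt{T_i}},\qquad
\Lambda=\exp\Big[\frac{a-1}{2a}\sum_i\xi_i^2\Big].
$$
*Let $\tilde{\mathbb P}$ be the probability measure whose density with respect to $\mathbb P_x$ is proportional to $\pi_t(\Theta)\Lambda$. Then the posterior of agent $t$ given $X_t=x$ is the law of $\Theta$ under $\tilde{\mathbb P}$.*

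*Proof.* The rules do not depend on the means. So the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_x$ on the first $t-1$ rounds is $\prod_i\exp[\xi_i^2/2-T_i(\bar Y_i-\theta_i)^2/2]$. Given these rounds, the density of $X_t$ at $x$ is $\prod_i\mathcal N(x_i;\bar Y_i,a/T_i)$. Multiplying the two and taking the expectation gives
$$
p_t(x\mid\theta)=a^{-K/2}\,\mathbb E_x\Big[\Lambda\prod_i\mathcal N(\theta_i;\bar Y_i,1/T_i)\Big].
$$
By Tonelli's theorem, $\int f(\theta)\pi_t(\theta)p_t(x\mid\theta)\,d\theta=a^{-K/2}\mathbb E_x[f(\Theta)\pi_t(\Theta)\Lambda]$ for every measurable $f\ge0$. ∎

The second property is that a handicap does not stop exploration. We explain it informally here and prove it in Lemma 4. Suppose that recent rules are $\delta$-greedy. A near-optimal arm with $s$ pulls gains a lead of $\delta$ with probability about $e^{-Cs\delta^2}$. By round $t$, it therefore has at least about $\delta^{-2}\log(t\delta^2)$ pulls, and its error is about $\delta/\sqrt{\log(t\delta^2)}$. This is a small fraction of $\delta$ once $t\delta^2$ is a large constant.

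Lemma 1 converts this accuracy into a statement about the next rule, which suggests an induction with $\delta\asymp1/\sqrt t$. The obstacle is that the weight $\pi_t(\Theta)\Lambda$ magnifies the rare histories in which an arm is neglected. The analysis controls this effect.

## 4 Analysis

In this section $a\ge1$. We write $H=K\log K$ and $\rho=5a/6$. Our main result describes the rules.

**Theorem 1.** *There is a constant $D=D(a,K,\lambda)$ such that $\phi_t$ is $(D/\sqrt t)$-greedy for every $t>K$. For $a=1$, one can take*
$$
D=C\sqrt{K\log K}\,\exp\big[C\lambda^2+C\lambda\sqrt{\log K}\big].
$$

*Proof.* We use strong induction on $t$, with a constant $D\ge e$ chosen in Section 4.3. Suppose that the claim holds in all rounds $K<\tau<t$, which is vacuous for $t=K+1$. Fix $x$ and regard it as a mean vector, with gaps $\Delta_j=\max_ix_i-x_j$. Let
$$
\delta=D\sqrt{2/t},\qquad r_j=\Delta_j+\delta .
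$$
All rules in rounds $t/2\le\tau<t$ are $\delta$-greedy, and $tr_j^2\ge2D^2$. Section 4.2 bounds the weight in Lemma 1. Section 4.3 deduces that
$$
|\hat\mu_{j,t}(x)-x_j|\le r_j/4\quad\text{for all } j. \tag{2}
$$
Let $j=\phi_t(x)$, and let arm $i$ have the highest rating. Then
$$
x_j+(\Delta_j+\delta)/4\ge\hat\mu_{j,t}(x)\ge\hat\mu_{i,t}(x)\ge x_i-\delta/4 .
$$
Hence $\Delta_j\le2\delta/3<D/\sqrt t$. ∎

Theorem 1 leads to a gap-dependent bound in which the priors enter only through an additive constant.

**Theorem 2.** *In every instance,*
$$
R(n)\le\sum_{i:\Delta_i>0}\Big(\frac{C\log(e+n\Delta_i^2)}{\Delta_i}+\Delta_i\Big)+\frac{128D^2}{\Delta},
\qquad
\lim_{n\to\infty}\frac{R(n)}{\log n}=\sum_{i:\Delta_i>0}\frac{2a}{\Delta_i}.
$$

*Proof.* The first $K$ rounds cost $\sum_i\Delta_i$. A later round with $0<\Delta_{I_t}<8D/\sqrt t$ has $t<64D^2/\Delta^2$. Since $\sum_{t\le N}t^{-1/2}\le2\sqrt N$, such rounds cost at most
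$$
\min\{128D^2/\Delta,\ 16D\sqrt n\} \tag{3}
$$
in total. Every other pull of a suboptimal arm $i$ occurs in a round $t\ge64D^2/\Delta_i^2$, whose rule is $(\Delta_i/8)$-greedy. Lemma 5 with $\varepsilon=1/8$ gives the first claim.

For any fixed $\varepsilon$, all but finitely many rules are $\varepsilon\Delta_i$-greedy. So Lemma 5 gives $\limsup_n\mathbb ET_{i,n}/\log n\le2a/((1-4\varepsilon)\Delta_i)^2$.

For the reverse inequality, apply (7) in Lemma 4 to arm $i$, with $\delta=D\sqrt{2/t}$ and $m=(1-\varepsilon)2a\Delta_i^{-2}\log t$. As $t\to\infty$, the quantity $\gamma$ in that lemma tends to $\Delta_i$. By a union bound, $\max_{s\le m}|\xi_{i,s}|\le(\log t)^{1/4}$ with probability tending to one. On this event, $\sum_{s\le m}1/Q_s\le t^{1-\varepsilon+o(1)}$. Thus $\mathbb P(T_{i,t-1}\le m)\to0$. Letting $\varepsilon\to0$ in both inequalities gives the limit. ∎

The usual split between small and large gaps gives a gap-free bound.

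**Theorem 3.** *In every instance, $R(n)\le C\sqrt{Kn\log K}+16D\sqrt n+\sum_i\Delta_i$.*

*Proof.* Arms with $\Delta_i\le\sqrt{H/n}$ cost at most $\sqrt{Hn}$ in total. For the other arms, repeat the proof of Theorem 2 with the second bound in (3). Since $\log(e+u^2)/u$ decreases in $u>0$, their logarithmic terms sum to at most $CK\log(e+H)\sqrt{n/H}\le C\sqrt{Hn}$. ∎

### 4.1 Discussion

The proof of Theorem 2 also applies to $0$-greedy rules. So credulous and Bayesian agents have the same leading term of the regret. At $a=1$, it equals the lower bound of Lai and Robbins [1985] for normal rewards, which applies even to a platform that pulls the arms itself.

The agents need not know each other's priors. Suppose that agent $t$ has only a belief, independent of the means, over sequences of earlier rules that satisfy Theorem 1. Its posterior mean is then a convex combination of posterior means that satisfy (2), and the induction is unchanged.

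The constant $D$ can be large. For $a=1$ and fixed $\lambda$, it is $K^{1/2+o(1)}$. But for a product prior with fixed marginals, $\lambda$ grows linearly in $K$, and our bound on $D$ is $e^{O(K^2)}$. For $a>1$, we do not track the dependence on $K$.

### 4.2 Upper Bound on the Posterior Weight

We continue the proof of Theorem 1 and work under $\mathbb P=\mathbb P_x$. We show that every event $F$ satisfies
$$
\tilde{\mathbb P}(F)\le B\,\mathbb P(F)^{0.8/a},\qquad
B=\begin{cases}B_0,&a=1,\\ B_0\,(C'\log D)^{2K},&a>1.\end{cases} \tag{4}
$$
Here $B_0=C\exp[C\lambda^2+C\lambda\sqrt{\log K}]\ge1$, and $C'\ge1$ depends only on $a$ and $K$.

**The prior.** Let $W=\max_i(\sup_s|\bar Y_{i,s}-x_i|+|Z_{i,t}|)$, so that $|\Theta-x|_\infty\le W$. By Lemma 2(i), $\mathbb P(W>u)\le4Ke^{-u^2/8}$. Hence $\mathbb EW\le C\sqrt{\log K}$, and $\mathbb Ee^{bW}\le C\exp[Cb^2+Cb\sqrt{\log K}]$ for $b\ge0$.

By (1), $\pi_t(\Theta)/\pi_t(x)$ lies between $e^{-\lambda(1+W)}$ and $e^{\lambda(1+W)}$. We bound the normalizer of $\tilde{\mathbb P}$ from below using $\Lambda\ge1$ and Jensen's inequality, and get
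$$
\tilde{\mathbb P}(F)\le e^{\lambda(2+\mathbb EW)}\,\mathbb E\big[\mathbf 1_F\,e^{\lambda W}\Lambda\big]. \tag{5}
$$
If $a=1$, then $\Lambda=1$, and Hölder's inequality gives (4). Now let $a>1$.

**The counts.** To bound $\Lambda$ uniformly in $t$, we locate each $T_j$ on a logarithmic scale. Let $w_j=tr_j^2\ge e$ and
$$
m_j=\max\{1,\ c\,r_j^{-2}\log w_j\},
$$
where $c\in(0,1]$ is a small constant that depends only on $a$.

Fix $y\in(0,1)$. If $m_j=1$, then $T_j\le ym_j$ is impossible. Otherwise, (8) in Lemma 4 gives
$$
\mathbb P(T_j\le ym_j)\le C\Big(\frac{Hy\log w_j}{w_j}\Big)^{\rho}w_j^{Cc}\le C(Hy)^\rho ,
$$
where we use $\log w\le\sqrt w$ and choose $c$ so that $Cc\le\rho/2$.

We also have $\mathbb ET_j\le CD^2m_j$. Indeed, if $\Delta_j\le\delta$, then $T_j\le t\le8D^2/r_j^2$. If $\Delta_j>\delta$, then $\Delta_j\le r_j\le2\Delta_j$, and the induction hypothesis and Lemma 5 give
$$
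\mathbb ET_j\le1+\frac{64D^2+C\log(e+t\Delta_j^2)}{\Delta_j^2}\le CD^2m_j .
$$

Let $L_j=1+|\log(T_j/m_j)|$. The two estimates and Markov's inequality yield $\mathbb P(L_j>1+v)\le C(H^\rho+D^2)e^{-v/2}$ for $v>0$. Therefore $\|L_j\|_{40aK}\le C'\log D$.

**The weight $\Lambda$.** Let $M_j$ be the variable in Lemma 2(ii) for arm $j$, with $m=m_j$ and $\kappa=(a-1)/(a-0.9)$. The $M_j$ are independent and $\mathbb EM_j\le C$. Since $\kappa(1-0.9/a)=(a-1)/a$,
$$
\Lambda\le\Big(\prod_jM_j\Big)^{1-0.9/a}\prod_jL_j^2 .
$$
Hölder's inequality, with reciprocal exponents $0.8/a$, $0.05/a$, $1-0.9/a$, and $0.05/a$, bounds the last expectation in (5) by
$$
\mathbb P(F)^{0.8/a}\;\|e^{\lambda W}\|_{20a}\;C^K\prod_j\|L_j\|_{40aK}^2 .
$$
This proves (4), after enlarging $C'$.

### 4.3 Upper Bound on the Posterior Error

Fix arm $j$. For any $m,u>0$, Lemma 2(i) and the normal tail bound give
$$
\mathbb P(|\Theta_j-x_j|>u)\le\mathbb P(T_j\le m)+4e^{-mu^2/8}.
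$$
For $v\ge1$ and a parameter $A\ge1$, take $u=vr_j/8$ and $m=Av^{-7/4}r_j^{-2}$. Then $mr_j^2\le A$ and $m/t\le Av^{-7/4}/D^2$. By (8),
$$
\mathbb P(|\Theta_j-x_j|>vr_j/8)\le C\Big(\frac{HA}{D^2}v^{-7/4}\Big)^\rho e^{CA}+4e^{-Av^{1/4}/512}.
$$
Now apply (4). Since $0.8\rho/a=2/3$,
$$
\tilde{\mathbb P}(|\Theta_j-x_j|>vr_j/8)\le CB\Big[(H/D^2)^{2/3}e^{CA}v^{-7/6}+e^{-Av^{1/4}/C}\Big].
$$
Both terms are integrable over $v\ge1$. For the second, we use $Av^{1/4}\ge A+v^{1/4}-1$. Thus, for some $C_0\ge2$ that depends only on $a$,
$$
\tilde{\mathbb E}|\Theta_j-x_j|\le\frac{r_j}8\Big(1+C_0B\,(H/D^2)^{2/3}e^{C_0A}+C_0B\,e^{-A/C_0}\Big).
$$
We set $A=C_0\log(2C_0B)$, which makes the last term $1/2$. The middle term is at most $1/2$ whenever
$$
D^2\ge H\,(2B)^{C_1}, \tag{6}
$$
for some $C_1$ that depends only on $a$. In this case, Lemma 1 gives (2).

It remains to choose $D$. Condition (6) involves neither $t$ nor $x$. For $a=1$, it holds for the value in Theorem 1. For $a>1$, its right-hand side is a constant times a power of $\log D$, so it holds for all large $D$. This closes the induction.

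## 5 Lower Bounds

Algorithm 1 adds noise and hides the counts. We show that both are needed. In this section, the rewards are normal with unit variance, as the agents believe.

### 5.1 Small Perturbations

**Theorem 4.** *Suppose that the optimal arm is unique. If $0<a<1$, then $R(n)\ge n^{1-a-o(1)}$. If $a=0$, then $R(n)=\Omega(n)$.*

*Proof.* We first show that all rules up to round $n$ are $b_n$-greedy, where $b_n=O(\log\log n)$ for $a>0$ and $b_n=O(1)$ for $a=0$.

Let $0<a<1$, so that $\Lambda\le1$. Lemma 2(ii) with $m=1$ gives $\mathbb E_x\xi_i^2=O(\log\log n)$, uniformly in $x$ and $t\le n$. Let $W$ be as in Section 4.2. Lemma 1 and two applications of Jensen's inequality give
$$
|\hat\mu_t(x)-x|_\infty\le\log\tilde{\mathbb E}e^W
\le\log\mathbb E_xe^{W+\lambda(1+W)}+\lambda(1+\mathbb E_xW)-\mathbb E_x\log\Lambda ,
$$
which is $O(\log\log n)$.

For $a=0$, we have $X_t=\bar Y$, and $\hat\mu_t$ is any version of the conditional mean. Given the complete history, the posterior is $\prod_i\mathcal N(\bar Y_i,1/T_i)$ reweighted by $\pi_t$. The same calculation, with $W=\max_i|Z_{i,t}|$ and $\Lambda=1$, puts its mean within a constant of $X_t$. By the tower rule, the same holds almost surely for $\hat\mu_t(X_t)$. This suffices, because the laws of the first $n$ rounds under all $\mathbb P_\theta$ have the same null sets.

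Now let arm 1 be optimal, and consider three independent events.

1. $Z_{1,t}\le\sqrt{2\log n}$ for all $K<t\le n$.
2. $\bar Y_{k,s}\ge\mu_k-c$ and $\sqrt{2aK/t}\,Z_{k,t}\ge-c$ for all $k\ne1$, $s\ge1$, and $t>K$.
3. $Y_{1,1}<\min_k\mu_k-2c-b_n-\sqrt{2a\log n}$.

For a large constant $c$, each of the first two has probability at least $1/2$. The third has probability $n^{-a-o(1)}$, and a positive constant probability when $a=0$.

Suppose that all three occur. While arm 1 has a single pull, some other arm has at least $t/(2K)$ pulls, and hence a rating of at least $\min_k\mu_k-2c$. The rating of arm 1 is lower by more than $b_n$. So arm 1 is not pulled again, and the regret on these events is at least $\Delta(n-1)$. ∎

### 5.2 Visible Counts

**Theorem 5.** *Suppose that the agents share a positive prior density with finite means that are not all equal. Suppose that each agent best responds to the ratings together with the counts $T_{i,t-1}$, or to the whole perturbed history. Then, for every $a$, the prior average of $R(n)$ is $\Omega(n)$.*

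*Proof.* Draw $\mu$ from the prior, and choose arms with $\mathbb E\mu_i<\mathbb E\mu_j$. Let $E_t=\{T_{i,t-1}=1,\ I_t=i\}$. This event is determined by what agent $t$ sees, because the length of a perturbed history reveals the count. Since the agent best responds, $\mathbb E[(\mu_i-\mu_j)\mathbf 1_{E_t}]\ge0$.

The events $E_t$ are disjoint, so their union $E$ satisfies $\mathbb E[(\mu_i-\mu_j)\mathbf 1_E]\ge0$. Hence the event $E^c$, that arm $i$ is never pulled a second time, has positive probability.

The event $E^c$ depends on the rewards of arm $i$ only through $Y_{i,1}$, whose laws are equivalent for all values of $\mu_i$. So whether $\mathbb P_\mu(E^c)>0$ does not depend on $\mu_i$. Since the prior density is positive,
$$
c=\mathbb E\big[(\mu_i-\max_{k\ne i}\mu_k)_+\mathbf 1_{E^c}\big]>0 .
$$
The prior average of $R(n)$ is at least $c(n-1)$. ∎

## 6 Related Work

Our results connect three lines of research.

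The first is randomized exploration. PHE is due to Kveton et al. [2019]. They prove logarithmic regret for Bernoulli pseudo-rewards with $a>2$, and suggest the threshold $a=1$ through a normal approximation. With a credulous agent and $a=1$, Algorithm 1 is Gaussian Thompson sampling, whose finite-time and asymptotic regret is well studied [Agrawal and Goyal, 2013; Korda et al., 2013; Kim and Tewari, 2019]. Lemmas 3 and 5 adapt the inverse-probability argument of Agrawal and Goyal to nearly greedy rules. In those works the rule is prescribed, whereas Theorem 1 derives it from the incentives of the agents.

The second is incentivized exploration, introduced by Kremer et al. [2014] and Che and Hörner [2018]. The idea of hiding rare exploration among frequent exploitation comes from this literature. Mansour et al. [2020] obtain optimal rates up to prior-dependent factors, and their detail-free algorithm still needs partial knowledge of a common prior. The closest result to ours is that of Sellke and Slivkins [2021], extended by Kalvit et al. [2024]. They show that agents follow the recommendations of Thompson sampling after a warm start.

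Our result differs from theirs in three ways. The platform uses no prior, and the agents need not share one. One initial pull per arm replaces a warm start of prior-dependent length. Finally, the guarantee holds in each instance, with an exact constant. On the other hand, those works cover bounded priors, which (1) excludes, and Sellke and Slivkins also incentivize the first pull of each arm.

The third line relaxes the assumptions on the agents. Immorlica et al. [2020] disclose selected subhistories to agents whose estimates stay close to the sample means, and obtain optimal rates up to logarithmic factors for fixed $K$. Ramalingam et al. [2026] obtain approximate incentive compatibility without knowing the priors, through swap regret. Koh and Li [2026] show that suitably noisy signals can sustain exploration by agents with diverse tastes. Our agents have identical tastes and best respond exactly. Theorems 4 and 5 are related to the known failures of myopic agents who see the full history [Banihashem et al., 2023].

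## 7 Conclusions

PHE does not depend on deceiving the agent. Bayesian agents who see only the perturbed averages follow them up to $O(1/\sqrt t)$, for all priors that satisfy (1). Their regret is logarithmic exactly when $a\ge1$, and asymptotically optimal for normal rewards at $a=1$. The platform can publish its entire algorithm, but it has to hide the numbers of pulls.

Our proof uses the tail condition (1) and the normal reward model of the agents. We do not know whether Theorem 2 holds for purely Gaussian priors, or for agents with a Bernoulli reward model. We also do not know whether $D$ can be polynomial in $K$ for product priors.

## A Technical Lemmas

The lemmas below hold for any 1-sub-Gaussian instance and any $a\ge1$. They do not assume that the rules are Bayesian. The first collects standard maximal and peeling bounds.

**Lemma 2.** *Fix arm $i$ and a real $m>0$.*

*(i) For $u>0$, $\mathbb P(\exists s\ge m:\bar Y_{i,s}-\mu_i\ge u)\le e^{-mu^2/2}$, and likewise for the lower tail.*

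*(ii) For $\kappa\in(0,1)$, the variable*
$$
M=\sup_{s\ge1}\frac{e^{\kappa\xi_{i,s}^2/2}}{(1+|\log(s/m)|)^{2}}
$$
*satisfies $\mathbb EM\le C_\kappa$, where $C_\kappa$ depends only on $\kappa$.*

*(iii) For $q>0$, $\mathbb E\big(\sum_{s\le m}e^{0.45\xi_{i,s}^2/q}\big)^q\le C_qm^q$, where $C_q$ depends only on $q$.*

*Proof.* Let $S_s=s(\bar Y_{i,s}-\mu_i)$. Claim (i) is the maximal inequality for the supermartingale $e^{uS_s-su^2/2}$. The same inequality gives $\mathbb P(\max_{s\le N}|S_s|\ge z)\le2e^{-z^2/(2N)}$.

For (ii), let $b=\kappa^{-1/2}$, and split the values of $s$ into blocks $[mb^k,mb^{k+1})$ for $k\in\mathbb Z$. In each block, $\mathbb P(\max_s|\xi_{i,s}|\ge z)\le2e^{-z^2/(2b)}$. Since $\kappa<1/b$, the expectation of $\max_se^{\kappa\xi_{i,s}^2/2}$ over a block is bounded uniformly in $k$ and $m$. The denominator in block $k$ is at least $(1+(|k|-1)_+\log b)^2$, whose reciprocals are summable.

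For (iii), use (ii) with $\kappa=0.9$. The sum is at most $M^{1/q}\,m\int_0^1(1+\log(1/u))^{2/q}\,du$, and the integral is finite. ∎

**Lemma 3.** *Fix arm $j$, a level $h$, and a deterministic set of rounds whose rules are $\delta$-greedy. Call a round $\tau$ in this set* open *if $\max_{k\ne j}X_{k,\tau}\le h$. Let $N_s$ be the number of open rounds with $T_{j,\tau-1}=s$ and $I_\tau\ne j$. Given the reward table, $N_s+1$ is stochastically dominated by a geometric variable with mean $1/Q_s$, where*
$$
Q_s=\bar\Phi\Big(\frac{\sqrt s\,(h+\delta-\mu_j)-\xi_{j,s}}{\sqrt a}\Big).
$$

*Proof.* Whether round $\tau$ is open with count $s$ is determined by the table, the past perturbations, and $(Z_{k,\tau})_{k\ne j}$. Given these, in such a round $X_{j,\tau}>h+\delta$ with probability $Q_s$. When this happens, a $\delta$-greedy rule must pull arm $j$, and its count leaves $s$ forever. So the conditional probability of $N_s\ge k$ is at most $(1-Q_s)^k$. ∎

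**Lemma 4.** *Let $t>K$ and $m>0$, and suppose that all rules in rounds $t/2\le\tau<t$ are $\delta$-greedy. Fix arm $j$. Let $\gamma=\Delta_j+2\delta+m^{-1/2}$ and $Q_s=\bar\Phi((\gamma\sqrt s-\xi_{j,s})/\sqrt a)$. If $t>2K$, then*
$$
\mathbb P(T_{j,t-1}\le m)\le12Ke^{-t/(96aKm)}+C\,\mathbb E\Big[\min\Big\{1,\ \frac1t\sum_{s\le m}\frac1{Q_s}\Big\}^{\rho}\Big]. \tag{7}
$$
*Moreover, for every $t>K$,*
$$
\mathbb P(T_{j,t-1}\le m)\le C\,(Hm/t)^\rho\exp\big[Cm(\Delta_j+\delta)^2\big]. \tag{8}
$$

*Proof.* Let $\beta=m^{-1/2}$. We apply Lemma 3 with $h=\mu_*+\beta+\delta$ to the rounds $t/2\le\tau<t$. There are at least $t/3$ of them.

In a round that is not open, the pulled arm has a rating above $\mu_*+\beta$. At most $t/12$ rounds pull an arm whose count is below $t/(12K)$. In any other round that is not open, some arm $k$ with count at least $t/(12K)$ has $X_{k,\tau}>\mu_k+\beta$. By Lemma 2(i) and the normal tail bound, this has probability at most $2Ke^{-t/(96aKm)}$ in each of at most $t/2$ rounds. By Markov's inequality, the probability that it happens more than $t/12$ times is at most the first term in (7). Otherwise, at least $t/6$ rounds are open.

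If $T_{j,t-1}\le m$, the number of open rounds is at most $\sum_{s\le m}(N_s+1)$. A geometric variable with mean $1/Q$ has $L^k$ norm at most $k/Q$ for any integer $k\ge1$. Take $k=\lceil\rho\rceil$. By Minkowski's and Markov's inequalities, given the table, the sum reaches $t/6$ with probability at most
$$
\min\Big\{1,\ \frac{6k}{t}\sum_{s\le m}\frac1{Q_s}\Big\}^k .
$$
Since $k\ge\rho$, this proves (7).

For (8), let $y=t/(Hm)$. The claim is trivial if $m<1$ or $y\le96a$. Otherwise $t>2K$, and the first term in (7) is
$$
12K^{1-y/(96a)}\le12\cdot2^{1-y/(96a)}\le Cy^{-\rho}.
$$
Since $1/\bar\Phi(z)\le Ce^{0.52z^2}$, we have $1/Q_s\le C\exp[0.54\,\xi_{j,s}^2/a+Cm\gamma^2]$ for $s\le m$. Also $0.54/a=0.45/\rho$ and $m\gamma^2\le2+8m(\Delta_j+\delta)^2$. Lemma 2(iii) with $q=\rho$ now bounds the second term in (7) as required. ∎

**Lemma 5.** *Let $\Delta_i>0$, $\varepsilon\in(0,1/8]$, $\eta=\varepsilon\Delta_i$, and $\ell=\log(e+n\Delta_i^2)$. In any deterministic set of rounds in $(K,n]$ whose rules are $\eta$-greedy, the expected number of pulls of arm $i$ is at most*
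$$
\frac{2a\ell}{(1-4\varepsilon)^2\Delta_i^2}+\frac C{\eta^2}\min\{\ell,\ \log(e+\eta^{-2})\}.
$$

*Proof.* Let $s_0$ be the first term in the bound. Consider a pull of arm $i$ at count $s$ with $X_{i,\tau}>\mu_*-3\eta$. Then $s\le s_0$, or $\bar Y_{i,s}>\mu_i+\eta$, or $Z_{i,\tau}>\sqrt{2\ell}$. The expected number of these pulls is at most
$$
s_0+\sum_{s\ge1}e^{-s\eta^2/2}+ne^{-\ell}\le s_0+3\eta^{-2}.
$$

In any other pull of arm $i$, all ratings are at most $\mu_*-2\eta$. We apply Lemma 3 to an optimal arm $j$, with $h=\mu_*-2\eta$ and $\delta=\eta$. The expected number of these pulls is at most $\mathbb E\min\{n,\sum_sG(z_s)\}$, where
$$
G(z)=1/\bar\Phi(z/\sqrt a)-1,\qquad z_s=-\xi_{j,s}-\eta\sqrt s .
$$

We compare $G$ with the mixtures $\psi_k(z)=\int_0^\infty u^ke^{uz-u^2/2}\,du$ for $k\in\{1,3\}$. As $z\to\infty$, we have $\psi_k(z)\asymp z^ke^{z^2/2}$, while $G(z)=O(ze^{z^2/2})$ because $a\ge1$. As $z\to-\infty$, we have $\psi_k(z)\asymp|z|^{-k-1}$, while $G$ decays faster than any power. By continuity and positivity, $G\le C\psi_k$ on $\mathbb R$. Since $\mathbb Ee^{uz_s-u^2/2}\le e^{-u\eta\sqrt s}$, it follows that
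$$
\mathbb EG(z_s)\le C\min\{(s\eta^2)^{-1},\ (s\eta^2)^{-2}\}.
$$

Let $s_1=\eta^{-2}e^{-\ell}$. We split the sum over $s$ into three ranges.

- The terms with $s>\eta^{-2}$ contribute at most $C\eta^{-2}$.
- The terms with $s_1<s\le\eta^{-2}$ are bounded by a harmonic sum, and contribute at most $C\eta^{-2}\min\{\ell,\log(e+\eta^{-2})\}$.
- For $s\le s_1$, we use $G(z_s)\le Ce^{0.54\xi_{j,s}^2}$ and $\min\{n,y\}\le n^{1/6}y^{5/6}$. By Lemma 2(iii) with $q=5/6$, these terms contribute at most $Cn^{1/6}s_1^{5/6}\le C\eta^{-2}$.

Adding all contributions proves the claim. ∎
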